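# Three Weisfeiler–Leman Iterations Are Necessary and Sufficient for Euclidean Equivariant Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

Hordan, Amir and Dym proved that a PPGN network followed by one pooling layer approximates every continuous equivariant function of $n$ positions and velocities in $\mathbb R^3$. Their theorem uses five iterations and width $12n+1$. We improve both parameters for the same architecture and the same activations: three iterations and width $\min\{12n-11,\ 8n+65\}$ suffice. Three iterations are optimal, since for $n\ge12$ two iterations fail at every width. For large $n$ our width is well below twice the dimension of the input space, where the usual injectivity arguments stop. We get below this level by allowing features to collide and showing that the pooling layer can avoid the collisions. Finally, width $6n-6$ is necessary for standard smooth activations, and for approximation in mean this bound is tight up to one neuron.

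## 1 Introduction

Many learning problems in physics and chemistry ask for a vector at each particle of a system, such as a force or a future velocity. The answer must transform with the input when the particles are relabeled or moved by an isometry. A model with these symmetries is *universal* if it approximates all continuous functions that share them.

One way to build such models is to run a graph neural network on the pairwise distances. The Weisfeiler–Leman (WL) hierarchy describes what these networks can distinguish. In $\mathbb R^3$, the 1-WL test confuses some non-congruent point clouds (Pozdnyakov & Ceriotti, 2022), while three iterations of 2-WL distinguish all of them (Delle Rose et al., 2023).

Hordan et al. (2024) passed from this invariant statement to an equivariant one. Their WeLNet model simulates 2-WL with the PPGN architecture of Maron et al. (2019), and uses the resulting pair features as coefficients of the input vectors. Their Theorem 6.1 gives universality with $T=5$ iterations and $\Delta=12n+1$ neurons per pair.

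This leaves three questions. How many iterations does equivariant universality need? Must the width be about twice the dimension of the input space? How narrow can a universal network be?

### 1.1 Contributions

**Contribution 1: The exact number of iterations.** After three iterations, the 2-WL color of every pair that matters for pooling determines the input with that pair marked (Theorem 4.1). With two iterations, the model is not universal at any width when $n\ge12$ (Theorem 4.2).

**Contribution 2: Universality with smaller width.** Our main result, Theorem 5.1, gives universality with $T=3$ and $\Delta=\min\{12n-11,\ 8n+65\}$, for every analytic non-polynomial activation.

**Contribution 3: A lower bound on the width.** Width $6n-6$ is necessary for softplus, sigmoid, tanh and SiLU, even for approximation in mean. For approximation in mean, $6n-5$ suffices (Theorem 6.1).

| | Hordan et al. (2024) | Sufficient, this paper | Necessary, this paper |
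|---|---|---|---|
| Iterations | $5$ | $3$ | $3$, for $n\ge12$ |
| Width, uniform norm | $12n+1$ | $\min\{12n-11,\ 8n+65\}$ | $6n-6$ |
| Width, $L^1$ norm | $12n+1$ | $6n-5$ | $6n-6$ |

## 2 Related Work

**Equivariant Universality.** The closest work is Hordan et al. (2024), whose input graph, network and pooling layer we keep. Earlier approaches use high-order representations (Dym & Maron, 2021) or describe equivariant maps through invariant coefficients (Villar et al., 2021). Recently, Hordan et al. (2026) bounded the representation order needed for invariant completeness. Dym et al. (2026) gave a complete message-passing model, with $2\delta+1$ heads on a domain of dimension $\delta$, and left its equivariant universality to future work. We know of no earlier improvement of the parameters $(5,12n+1)$.

**Simulating WL.** Widths of the form $2\delta+1$ come from the dimension counts of Dym & Gortler (2025) and the finite witness theorem of Amir et al. (2023). We use their count in a form that handles several equations per neuron. The separation property of a single PPGN neuron is due to Hordan et al. (2024). From Delle Rose et al. (2023) we take the recovery of distances to the barycenter and the idea of repeatedly reflecting an empty wedge.

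**Obstructions and Superpositions.** Coaxial rings, which appear in our counterexample, have been used against other descriptors by Domina & Ceriotti (2026) and Hordan et al. (2026). Syed et al. (2026) prove width lower bounds for Deep Sets and Janossy pooling. Our pooling layer is a linear superposition in the sense of Vitushkin & Henkin (1967). Studying superpositions through annihilating measures is classical (Sternfeld, 1985). So are the limitations of superpositions with fixed smooth inner functions (Fridman, 1972), and their proof by oscillatory integrals (Kaufman, 1974). Our width lower bound adapts these ideas to inner functions that vary with the network parameters.

## 3 Problem Setup

### 3.1 Mathematical Notation

Let $n\ge2$. A *configuration* $Z=(X,V)$ consists of nodes $z_k=(x_k,v_k)\in\mathbb R^3\times\mathbb R^3$, $k\in[n]$. Translations act on positions only. We remove them by working in the space $\mathcal Z$ of configurations with $\sum_kx_k=0$. The remaining symmetry group is $G=O(3)\times S_n$.

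A *marked configuration* is a triple $(Z,i,j)$ with $i,j\in[n]$. Two are *equivalent* if an element of $G$ carries one to the other, including the ordered marks. We write
$$L_i=\operatorname{span}(x_i,v_i),\qquad L_{ij}=L_i+L_j,\qquad W(Z)=\textstyle\sum_kL_k .$$
Primes denote quantities computed from a second configuration $Z'$.

Every configuration can be rotated into the linear subspace
$$\mathcal S=\{Z\in\mathcal Z:\ v_1\in\operatorname{span}(\mathbf e_1),\ v_2\in\operatorname{span}(\mathbf e_1,\mathbf e_2)\},$$
whose dimension is $N=6n-6$.

### 3.2 Geometric 2-WL Tests

The initial color $C_0(i,j)$ is the vector consisting of the pairwise distances among $x_i,x_j,v_i,v_j$, the diagonal indicator $1_{i=j}$, and the node feature $1_{i=j}\|v_i\|$. Colors are refined by
$$C_{t+1}(i,j)=\Big(C_t(i,j),\ \{\!\{(C_t(i,k),C_t(k,j))\}\!\}_{k\in[n]}\Big),$$
where double braces denote a multiset.

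### 3.3 Analytic PPGN and Pooling

Fix an analytic non-polynomial activation $\sigma:\mathbb R\to\mathbb R$. The network starts from $c_0=C_0$. Each of the $\Delta$ coordinates of $c_{t+1}(i,j)$ is a *neuron*
$$\sigma\big(a_0\cdot c_t(i,j)+b_0\big)\sum_{k=1}^n\sigma\big(a_1\cdot c_t(i,k)+b_1\big)\,\sigma\big(a_2\cdot c_t(k,j)+b_2\big)\tag{1}$$
with its own parameters. We call the three factors the *gate*, the *left factor* and the *right factor*. The parameters of all $T$ layers are denoted by $\theta$. The feature $c_t(i,j)$ is always a function of $C_t(i,j)$.

Each of $x_i^{\rm out}-x_i$ and $v_i^{\rm out}$ is given by a *pooled map*
$$\psi_1(c_T(i,i))\,v_i+\sum_k\psi_2(c_T(i,k))\,(x_k-x_i)+\sum_{k\ne i}\psi_3(c_T(i,k))\,v_k,\tag{2}$$
with its own three MLPs $\psi_1,\psi_2,\psi_3$.

The pair $(T,\Delta)$ is *universal* if these models approximate, uniformly on each compact set, every continuous $\Psi:\mathbb R^{6\times n}\to\mathbb R^{6\times n}$ that is equivariant to translations and to $G$. A particular $\theta$ is *universal on $K$* if this can be done on $K$ by varying only the MLPs in (2).

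After centering, the task is to approximate continuous $G$-equivariant maps $f:\mathcal Z\to\mathbb R^{3\times n}$ by pooled maps, on closed balls $K\subset\mathcal Z$ about the origin. Since MLPs are dense on compact sets, we may allow arbitrary continuous $\psi_1,\psi_2,\psi_3$.

### 3.4 Limitations

As in the theorem we improve, the graph is complete and there is a single pooling layer. Our lower bounds do not cover models that stack several pooling layers. Full proofs of all theorems are in the appendix.

## 4 2-WL for Marked Position-Velocity Pairs

If $L_{ik}=\{0\}$, then $x_k-x_i=v_k=0$, and the pair $(i,k)$ contributes nothing to (2). Three iterations identify all other pairs.

**Theorem 4.1 (marked completeness).** *If $L_{ij}\ne\{0\}$ and $C_3(i,j)=C_3'(i',j')$, then $(Z,i,j)$ and $(Z',i',j')$ are equivalent.*

*Proof idea.* Two iterations locate each node up to an orthogonal map fixing $L_{ij}$. If $L_{ij}$ is a plane, the third iteration supplies a second plane, and two reflections remove the ambiguity. The harder case is when $L_{ij}$ is a line. We then use a point farthest from that line, and show that the reflection ambiguities seen from it must all be resolved in the same way. ∎

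**Theorem 4.2 (two iterations fail).** *For $n\ge12$ and $T\le2$, no pair $(T,\Delta)$ is universal. This remains true if $c_T$ is replaced by any function of $C_2$.*

*Proof idea.* We place rings around an axis and put node 1 at their center. Only nodes on the axis contribute to the axial component of the output at node 1. After two iterations, pairs of such nodes cannot detect a certain rearrangement of the rings. ∎

## 5 Equivariant Universality with Smaller Width

**Theorem 5.1 (main theorem).** *Let $n\ge2$ and $T=3$, and let $\sigma$ be analytic and non-polynomial.*

1. *If $\Delta\ge12n-11$, then Lebesgue almost every $\theta$ is universal on all compact sets.*
2. *If $\Delta\ge8n+65$, then for every compact set $K$ some $\theta$ is universal on $K$.*

*In particular, $\big(3,\min\{12n-11,\ 8n+65\}\big)$ is universal.*

*Proof overview.* A duality argument shows that $c_3$ need not identify every marked configuration. It is enough that, for each $i$, the vectors in (2) belonging to identified pairs span $W(Z)$. Part 1 follows from this, Theorem 4.1 and a dimension count.

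For part 2, we give node $j$ the label $(\|v_j\|,\|x_j-v_j\|)$. We reserve 54 neurons to make collisions at differently labeled nodes impose independent equations on the last layer. Three such collisions involve four configurations, hence about $24n$ unknowns, and each neuron imposes three equations. About $8n$ generic neurons therefore exclude them.

It follows that the identified pairs fail to span only on a set of dimension about $4n$. This set is known before the generic neurons are chosen, so the same neurons can separate its elements from one another. A second use of the duality argument finishes the proof. ∎

## 6 A Lower Bound on the Width

The output at a node depends on $n\Delta$ features, so comparing dimensions does not immediately force $\Delta$ to grow with $n$. The obstruction comes from the additive form of (2).

Call $\sigma$ *tame* if it is definable in an o-minimal expansion of the real field. Softplus, sigmoid, tanh and SiLU are tame, because the real field with exponentiation is o-minimal (Wilkie, 1996).

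**Theorem 6.1.** *Let $K\subset\mathcal Z$ be a closed ball of positive radius about the origin.*

1. *Let $\Delta\le6n-7$ and fix any $T$. There is a continuous equivariant $f$ which, for every fixed $\theta$, lies outside the $L^1(K)$ closure of the pooled maps. If $\sigma$ is tame, $f$ lies outside this closure even when $\theta$ varies, so $(T,\Delta)$ is not universal.*
2. *Let $\Delta\ge6n-5$ and $T=3$, and let $\rho$ be a finite Borel measure on $K$. For almost every $\theta$, pooled maps approximate every continuous equivariant $f$ in $L^1(\rho)$.*

*Proof idea.* For part 1, counting Taylor coefficients shows that pooled maps satisfy a nontrivial linear differential equation. Tameness lets such an equation pass to limits, and a Weierstrass-type function satisfies none. For part 2, only $N+1$ neurons are needed to separate one given configuration from all others. ∎

## 7 Conclusion and Future Work

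For $n\ge12$, the WeLNet model with one pooling layer needs exactly three iterations to be universal. For tame activations, the least width for approximation in mean is $6n-6$ or $6n-5$. For uniform approximation it lies between $6n-6$ and $\min\{12n-11,\ 8n+65\}$, and we have not closed this gap. We also leave open whether two iterations suffice for $n<12$.

## Appendix A: Proofs

### A.1 Marked Completeness

Orthogonal maps act on both components of a node, and $z\subset L$ means that both components lie in $L$. Let $R_P$ be the reflection in a plane $P$. A signed measure is *$P$-odd* if $R_P$ maps it to its negative. Such a measure has no atom at a fixed point of $R_P$. Put $\mu=\sum_k\delta_{z_k}$.

**Lemma A.1 (alignment).** *Suppose $t\ge1$ and $C_{t+1}(i,j)=C'_{t+1}(i',j')$. After applying an element of $G$ to $(Z',i',j')$, we have $(i',j')=(i,j)$, $z_i'=z_i$, $z_j'=z_j$, and for every $k$,*
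$$C_t(i,k)=C_t'(i,k),\qquad C_t(k,j)=C_t'(k,j),\qquad z_k'=Q_kz_k,$$
*where $Q_k\in O(3)$ fixes $L_{ij}$ pointwise. If the marks and the marked nodes already agree, a permutation suffices.*

*Proof.* The color $C_1(i,j)$ determines the multiset $\{\!\{C_0(i,k)\}\!\}_k$, whose diagonal element gives $\|v_i\|$. Since $\sum_kx_k=0$,
$$\sum_k\|x_k-x_i\|^2-\sum_k\|x_k-v_i\|^2=n\big(\|x_i\|^2-\|v_i\|^2\big),$$
so it also gives $\|x_i\|$. The same holds for $j$. Thus $C_1(i,j)$ determines the Gram matrix of $(x_i,v_i,x_j,v_j)$.

Relabel $Z'$ by a bijection matching the two multisets in $C_{t+1}$. The diagonal indicators force it to match the marks. For each $k$, the six vectors of $(z_i,z_j,z_k)$ now have the same Gram matrix as those of $(z_i',z_j',z_k')$. Tuples with equal Gram matrices differ by an orthogonal map. Apply this first to $(z_i,z_j)$ and then to each triple. ∎

A signed measure $\beta$ on $\mathbb R^3$ is *invisible from $(q,a)$* if its image under $y\mapsto(\|y-q\|,\|y-a\|)$ is zero.

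**Lemma A.2.** *Let $P$ be a plane and $q\in P$. Let $H$ be an open half-space whose boundary contains $q$ and is perpendicular to $P$. Let $\alpha,\beta$ be finitely supported $P$-odd measures on $H$. Suppose that $\beta$ is invisible from $(q,a)$ for every $a\in\operatorname{supp}\alpha$, and $\alpha$ is invisible from $(q,b)$ for every $b\in\operatorname{supp}\beta$. Then $\alpha=0$ or $\beta=0$.*

*Proof.* Choose coordinates with $q=0$, $P=\{y_3=0\}$ and $H=\{y_1>0\}$. Suppose both measures are nonzero. For each one, choose a sphere about $0$ that meets its support, and rescale the intersection to the unit sphere. This gives nonempty finite sets $A,B\subset H\setminus P$ of unit vectors, both invariant under $R_P$.

By invisibility, every $(a,b)\in A\times B$ has partners $a'\in A\setminus\{a\}$ and $b'\in B\setminus\{b\}$ with
$$\langle a',b\rangle=\langle a,b\rangle=\langle a,b'\rangle.\tag{3}$$

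A pair minimizing $\langle a,b\rangle$ over $A\times B$ has $a_3b_3<0$, since otherwise reflecting $b$ would lower the value. Let $\mathcal E$ be the set of minimizing pairs with $a_3>0>b_3$. It is nonempty by symmetry. If $(a,b)\in\mathcal E$, then the pairs $(a',b)$ and $(a,b')$ from (3) also lie in $\mathcal E$.

Put $p(s)=(0,s,1)$. Let $I_a$ be the set of $s$ for which $a$ is the unique maximizer of $\langle\cdot,p(s)\rangle$ on $A$. Let $J_b$ be the set of $s$ for which $b$ is its unique minimizer on $B$. The $I_a$ are pairwise disjoint intervals, and so are the $J_b$.

For $(a,b)\in\mathcal E$, the vector $w=a/a_1-b/b_1$ is a positive multiple of $p(s)$ for some $s=s(a,b)$. For $\tilde a\in A\setminus\{a\}$ and $\tilde b\in B\setminus\{b\}$, minimality gives
$$\langle a-\tilde a,w\rangle=\frac{1-\langle a,\tilde a\rangle}{a_1}+\frac{\langle\tilde a-a,b\rangle}{b_1}>0,\qquad
\langle\tilde b-b,w\rangle=\frac{\langle a,\tilde b-b\rangle}{a_1}+\frac{1-\langle b,\tilde b\rangle}{b_1}>0.$$
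Hence $s(a,b)\in I_a\cap J_b$.

Take $(a,b)\in\mathcal E$ with $s(a,b)$ largest, and take $a',b'$ as in (3). If $s(a',b)\le s(a,b')$, then $s(a,b')$ lies between two points of $J_b$, so it belongs to $J_b\cap J_{b'}$. Otherwise $s(a',b)$ lies between two points of $I_a$, so it belongs to $I_a\cap I_{a'}$. Both intersections are empty, a contradiction. ∎

**Proof of Theorem 4.1.** The color $C_t(i,j)$ determines $C_t(j,i)$, so we may assume $L_i\ne\{0\}$. Align the configurations by Lemma A.1 with $t=2$, and put $L=L_{ij}$.

It suffices to show that $\mu'$ is the image of $\mu$ under an orthogonal map fixing $L$ pointwise. Indeed, such a map fixes the marked nodes, and the remaining nodes can then be matched by a permutation.

For any one index $k$, we may replace $Z'$ by $Q_k^{-1}Z'$ and so assume $z_k'=z_k$. We call this *normalizing at $k$*. Since $C_2(i,k)=C_2'(i,k)$, Lemma A.1 with $t=1$ then gives two facts:

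- If $L_{ik}=\mathbb R^3$, then $\mu=\mu'$.
- If $L_{ik}$ is a plane, then $\mu-\mu'$ is $L_{ik}$-odd.

We are done if some $L_{ik}$ equals $\mathbb R^3$, or if all nodes lie in $L$. Assume neither holds. Then $L_i$ is a line $\ell$, because a plane $L_i$ and a node outside $L$ would span $\mathbb R^3$. Each $z_k\not\subset\ell$ lies in a unique plane $P_k=L_{ik}$ containing $\ell$. The space $L$ is either a plane or $\ell$.

**Case 1: $L$ is a plane.** Among the nodes $z_k\not\subset L$, choose one for which the angle $\varphi\in(0,\pi/2]$ between $P_k$ and $L$ is least. Normalize at $k$. The measure $\mu-\mu'$ is both $L$-odd and $P_k$-odd. Its atoms are among the $z_l$ and $R_Lz_l$ with $z_l\not\subset L$.

Parametrize the planes containing $\ell$ by their angle modulo $\pi$, with $L$ at $0$ and $P_k$ at $\varphi$. Let $\Omega\subset\mathbb R$ be the set of angles of planes containing an atom. It is invariant under $s\mapsto-s$ and $s\mapsto2\varphi-s$. It misses $[0,\varphi)$ by minimality, and it misses $\varphi$ by oddness. The images of $[0,\varphi]$ under the group generated by these reflections cover $\mathbb R$. So $\Omega$ is empty and $\mu=\mu'$.

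**Case 2: $L=\ell$.** Put $y(x,v)=(1-s)x+sv$ and $y_l=y(z_l)$. Choose $s\in\mathbb R$ so that $y$ is injective on the finite set of all $z_l$ and $R_{P_k}z_l$, and so that $y_l\notin\ell$ whenever $z_l\not\subset\ell$. These requirements exclude only finitely many $s$. Since $y$ is an affine combination, $C_0(l,m)$ determines $\|y_l-y_m\|$.

Choose $k$ maximizing the distance from $y_k$ to $\ell$. Write $q=y_k$, $P=P_k$ and $R=R_P$. Normalize at $k$, and relabel $Z'$ by Lemma A.1 for the pair $(i,k)$ with $t=1$. Relabeling does not change $\mu'$. For every $l$ we now have
$$z_l'\in\{z_l,Rz_l\},\qquad C_1(l,k)=C_1'(l,k).$$
Let $\nu,\nu'$ be the images of $\mu,\mu'$ under $y$, and let $I=\{l:z_l'=z_l\}$. Define the $P$-odd measures
$$\alpha=\nu-R\nu'=\sum_{l\in I}(\delta_{y_l}-\delta_{Ry_l}),\qquad
\beta=\nu-\nu'=\sum_{l\notin I}(\delta_{y_l}-\delta_{Ry_l}).$$

The color $C_1(l,k)$ determines the multiset $\{\!\{(\|y_m-q\|,\|y_m-y_l\|)\}\!\}_m$. For $l\in I$ we have $y_l'=y_l$, so $\beta$ is invisible from $(q,y_l)$. By oddness it is also invisible from $(q,Ry_l)$. For $l\notin I$, the same argument applied to $RZ'$ shows that $\alpha$ is invisible from $(q,y_l)$ and $(q,Ry_l)$.

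All $y_l$ and $Ry_l$ lie in the closed solid cylinder about $\ell$ whose boundary contains $q$. The tangent plane to this cylinder at $q$ is perpendicular to $P$, and it meets the cylinder in a line contained in $P$. The supports of $\alpha$ and $\beta$ avoid $P$, so they lie strictly on one side of the tangent plane.

Lemma A.2 gives $\alpha=0$ or $\beta=0$. By the injectivity of $y$, either $\mu=R\mu'$ or $\mu=\mu'$. Since $R$ fixes $\ell$, the proof is complete. ∎

### A.2 Failure of Two Iterations

**Proof of Theorem 4.2.** We describe two configurations before centering. All velocities are zero. Node 1 is at the origin, and $n-11$ further nodes lie on the vertical axis at heights $10,20,\dots$. The remaining ten nodes form four rings in the horizontal plane, which we identify with $\mathbb C$. In $Z$, ring $r$ consists of the points $re^{\mathrm i\pi p/6}$ with $p\in S_r\subset\mathbb Z_{12}$, where
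$$S_1=\{0,6\},\qquad S_2=\{1,7\},\qquad S_3=\{0,4,8\},\qquad S_4=\{1,5,9\}.$$
Obtain $Z'$ by replacing the angle index $p$ of each ring node by $7p$. This preserves $S_1,S_2,S_3$ as sets and sends $S_4$ to $\{3,7,11\}$. Both configurations have the same barycenter, which lies on the axis above node 1.

*The configurations are not congruent.* The eleven nodes at height zero are exactly those with another node within distance $4$. A congruence therefore preserves this set and its barycenter, the origin. It preserves each radius and acts on angle indices by $p\mapsto\pm p+s$. Ring 1 forces $s\equiv0\pmod6$. Ring 2 then forces the plus sign, and ring 3 forces $s\equiv0\pmod4$. This map does not send $S_4$ to $\{3,7,11\}$.

*Pairs on the axis have equal colors.* Multiplication by $7$ is the identity modulo $6$ and negation modulo $4$. Hence $7(S_r-p)=\pm(S_r-p)$ for all $r$ and $p$. So every node has the same multiset of distances to each ring in $Z$ and in $Z'$. Its distances to the axis nodes and to the barycenter are also unchanged.

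For an axis node $k$, the color $C_0(k,m)$ is constant as $m$ runs over a ring. It follows that $C_1(k,l)=C_1'(k,l)$ and $C_1(l,k)=C_1'(l,k)$ for all $l$. Thus $C_2(1,k)=C_2'(1,k)$ for every axis node $k$.

*The target.* Only axis nodes contribute to the vertical component of (2) at node 1. For every pooled map, this component is therefore equal at $Z$ and $Z'$. In centered coordinates, define the continuous equivariant map
$$f_i(Y)=\operatorname{dist}(Y,GZ)\,x_i(Y).$$
The vertical component of $f_1$ is zero at $Z$ and nonzero at $Z'$. So $f$ cannot be approximated on $\{Z,Z'\}$. ∎

### A.3 Approximation in the Presence of Collisions

Fix $\theta$, write $c=c_T$, and let $E\subset\mathcal Z$ be compact and $G$-invariant. For $Z\in E$, call $(Z,i,k)$ *identified in $E$* if it is equivalent to every $(Z',i',k')$ with $Z'\in E$ and $c'(i',k')=c(i,k)$.

Call $Z$ *resolved in $E$* if, for every $i$, the vectors $x_k-x_i$ and $v_k$, taken over the $k$ with $(Z,i,k)$ identified, span $W(Z)$. Let $E^*$ be the set of resolved configurations.

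Since $x_i=-\frac1n\sum_k(x_k-x_i)$, these vectors span $W(Z)$ when all $k$ are used. In particular:

> **(R)** If every $(Z,i,k)$ with $L_{ik}\ne\{0\}$ is identified in $E$, then $Z\in E^*$.

Equality of features is a closed condition, and inequivalence is an open one. The triples that are not identified thus form a projection of a $\sigma$-compact set. Hence the set of identified triples and the set $E^*$ are Borel. Both are $G$-invariant.

**Lemma A.3.** *Let $m$ be a finite $\mathbb R^{3\times n}$-valued Borel measure on $E$ that annihilates all pooled maps with continuous coefficients. Then $\int_{E^*}\langle f,dm\rangle=0$ for every continuous equivariant $f$.*

*Proof.* As a functional of any one coefficient $\psi$, integration of (2) against $m$ is given by a finite signed measure on $\mathbb R^\Delta$. This measure is zero. So $m$ also annihilates pooled maps with bounded Borel coefficients.

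The orthogonal map equal to $I$ on $W(Z)$ and to $-I$ on $W(Z)^\perp$ fixes $Z$. By equivariance, $f_i(Z)\in W(Z)$. For $Z\in E^*$, put $u_{ik}=x_k-x_i$ and
$$B_i=\sum_{k:\ (Z,i,k)\text{ identified}}\big(u_{ik}u_{ik}^\top+v_kv_k^\top\big).$$
The range of $B_i$ is $W(Z)$. Let $B_i^+$ be its pseudoinverse. For identified triples define
$$p_{ik}=\langle u_{ik},B_i^+f_i\rangle,\qquad q_{ik}=\langle v_k,B_i^+f_i\rangle,$$
and set both to zero for other triples. These are invariant Borel functions of the marked configuration, and
$$f_i=\sum_k(p_{ik}u_{ik}+q_{ik}v_k)\qquad\text{on }E^*.$$

Let $E_r\subset E^*$ be the invariant set on which all $|p_{ik}|$ and $|q_{ik}|$ are at most $r$. Extend $1_{E_r}p$ and $1_{E_r}q$ by zero to $E\times[n]^2$. Both are constant on each fiber of $c$. Indeed, a fiber containing an identified triple is a single equivalence class, and on any other fiber both functions vanish.

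They therefore have the form $\psi_2\circ c$ and $\psi_3\circ c$, with $\psi_2,\psi_3$ bounded and zero outside the compact image of $c$. These functions are Borel. Within that image, the preimage of a Borel set and its complement are both continuous images of Borel sets, so Souslin's theorem applies.

With $\psi_1=\psi_3$, the pooled map equals $1_{E_r}f$ on $E$. Thus $\int_{E_r}\langle f,dm\rangle=0$. Let $r\to\infty$. ∎

**Corollary A.4.** *Let $D\subset K$ be compact invariant sets, with $D$ possibly empty. If $K\setminus D\subset K^*$ and $D^*=D$, then $\theta$ is universal on $K$.*

*Proof.* Pooled maps with continuous coefficients form a linear space. By the Hahn–Banach and Riesz theorems, it suffices to show that a measure $m$ annihilating this space annihilates every continuous equivariant $f$.

By Lemma A.3, $m|_{K^*}$ annihilates all such $f$, and in particular all pooled maps. So $m|_{K\setminus K^*}$ is a measure on $D$ that annihilates all pooled maps. By Lemma A.3 with $E=D$, it too annihilates every $f$. ∎

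### A.4 Generic Neurons

We use two standard facts. First, an analytic subset of an analytic manifold is a countable union of analytic manifolds, on each of which a given analytic map has constant rank (see Bierstone & Milman, 1988). In particular, its dimension is at most the dimension of the target plus the largest dimension of a fiber.

Second, the functions $y\mapsto\sigma(a\cdot y+b)$ span a dense space of continuous functions on every compact subset of Euclidean space (Pinkus, 1999, Theorem 3.1). On a finite set they therefore span all functions. We call this the *interpolation property*.

**Lemma A.5.** *Let $S$ be a finite union of analytic manifolds $S_\alpha$ of dimension at most $d$. Let $\Theta\subset\mathbb R^p$ be open, and let $F:S\times\Theta\to\mathbb R^s$ be analytic on each $S_\alpha\times\Theta$. Let $S_0$ be the set of $z\in S$ for which the zero set of $F(z,\cdot)$ has codimension at least $\kappa$. If $\kappa M>d$, then for almost every $(\vartheta_1,\dots,\vartheta_M)\in\Theta^M$, no $z\in S_0$ satisfies $F(z,\vartheta_r)=0$ for all $r$.*

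*Proof.* Decompose the common zero set in $S_\alpha\times\Theta^M$ into countably many manifolds on which the projection to $S_\alpha$ has constant rank. A manifold containing a point over $S_0$ has dimension at most $d+M(p-\kappa)<Mp$. Its projection to $\Theta^M$ is a null set. ∎

Every semialgebraic set of tuples of configurations is a finite union of analytic manifolds on which each entry of $C_0$ vanishes either everywhere or nowhere. All features are analytic on these manifolds, so the lemma applies to them.

**Lemma A.6.** *Let $\mathcal Q\subset\mathcal Z\times\mathcal Z$ be semialgebraic of dimension less than $M$. Choose the three layers in order. In each, choose $M$ neurons outside a suitable null set, which depends on the earlier layers, and choose any other neurons arbitrarily. Then for all $(Z,Z')\in\mathcal Q$, the conditions $c_3(i,j)=c_3'(i',j')$ and $L_{ij}\neq\{0\}$ imply that $(Z,i,j)$ and $(Z',i',j')$ are equivalent.*

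*Proof.* The neuron (1) integrates a product of three activations against the measure
$$\sum_k\delta_{(c_t(i,j),\,c_t(i,k),\,c_t(k,j))}.$$
By the interpolation property, these products span all functions on any product of three finite sets. So if two such measures differ, the difference of the outputs is a nonzero analytic function of the neuron's parameters.

Apply Lemma A.5 with $\kappa=1$, for each choice of marks. On $\mathcal Q$, equal outputs of a layer then imply equal measures. By induction on $t$, the equality $c_t(i,j)=c_t'(i',j')$ implies $C_t(i,j)=C_t'(i',j')$. Theorem 4.1 finishes the proof. ∎

### A.5 Equivariant Universality

**Proof of Theorem 5.1, part 1.** Apply Lemma A.6 to $\mathcal Q=\mathcal S\times\mathcal S$, of dimension $12n-12$, with $M=\Delta$. The set of $\theta$ for which its conclusion fails is $\sigma$-compact, and hence null by Fubini's theorem. For every other $\theta$, rotation invariance and (R) give $K^*=K$ for every ball $K$. Apply Corollary A.4 with $D=\emptyset$. ∎

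**Proof of Theorem 5.1, part 2.** We may assume that $K$ is a ball about the origin. Put $M=8n+11$. Each layer has $M$ generic neurons and at most $54$ reserved ones. Any remaining neurons are constant. Define node and edge labels by
$$\lambda_j=\big(\|v_j\|,\ \|x_j-v_j\|\big),$$
$$e_{kj}=\big(\|x_k-v_k\|,\ \|x_k-x_j\|,\ \|x_k-v_j\|,\ \|v_k-x_j\|,\ \|v_k-v_j\|\big).$$

**Step 1: The reserved neurons.** Choose $b$ with $\sigma(b)\sigma'(b)\ne0$. Any factor in (1) can be made the nonzero constant $\sigma(b)$. For a quantity $s$ bounded on $K$, write $[s]=\sigma(b+\varepsilon s)$, with $\varepsilon>0$ small enough that this is injective on the range of $s$. We suppress nonzero constant multiples, since the next layer's weights can absorb them.

In layer 1, six neurons use only their gates. At the pair $(k,j)$, they compute $[\,\cdot\,]$ of the five entries of $e_{kj}$ and of $\|x_j-v_j\|$. A seventh uses only its right factor, and computes
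$$\sum_m\big[1_{m=j}\|v_j\|\big]=(n-1)\sigma(b)+\big[\|v_j\|\big].$$
So on $K$, the vector $c_1(k,j)$ contains injective encodings $\tilde e_{kj}\in\mathbb R^5$ and $\tilde\lambda_j\in\mathbb R^2$ of the labels.

Choose $h:\mathbb R^2\to\mathbb R^9$, with coordinates of the form $\sigma(a\cdot y+b')$, that sends any three distinct points to linearly independent vectors. To see that $h$ exists, apply Lemma A.5 with $\kappa=1$ to the function $\sum_{l=1}^3\gamma_l\,\sigma(a\cdot y_l+b')$. Here $(y_1,y_2,y_3,\gamma)$ ranges over $(\mathbb R^2)^3\times S^2$, which has dimension $8$. For distinct $y_l$, the function is not identically zero in $(a,b')$, by the interpolation property. Note that $h$ is injective.

Put
$$h_j=h(\tilde\lambda_j)\in\mathbb R^9,\qquad g_{kj}=(1,[\tilde e_{kj}])\in\mathbb R^6,$$
with $[\,\cdot\,]$ applied entrywise. In layer 2, we reserve $54$ neurons to compute $g_{kj}\otimes h_j$ at the pair $(k,j)$. The gate computes an entry of $g_{kj}$ and the left factor is constant. The right factor computes an entry of $h_j$ from $c_1(m,j)$, with a result that does not depend on the summation index $m$.

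In layer 3, nine neurons use their gates to compute $[h_j]$ at the pair $(i,j)$. Thus, for $Z,Z'\in K$,
$$c_3(i,j)=c_3'(i',j')\quad\Longrightarrow\quad\lambda_j=\lambda'_{j'}.\tag{4}$$

**Step 2: Two small sets.** Say that $(Z,j;Z',j')$ *has a singleton* if some value occurs exactly once in the list
$$e_{1j},\dots,e_{nj},\ e'_{1j'},\dots,e'_{nj'}.$$
Let $\mathcal P$ be the set of $(Z,Z')$ for which some $j,j'$ with $x_j\ne v_j$ and $x'_{j'}\ne v'_{j'}$ give no singleton. This set is semialgebraic.

To bound its dimension, fix $j,j'$. The nodes $z_j,z'_{j'}$ contribute $12$ parameters. The list has at most $n$ distinct values in $\mathbb R^5$, which contribute at most $5n$. Given $z_j$, the label $e_{kj}$ determines $z_k$ up to an isometry fixing the line through $x_j$ and $v_j$ pointwise. The same holds in $Z'$, so each of the $2n$ nodes contributes at most one more parameter. Hence
$$\dim\mathcal P\le7n+12\le8n+10.$$

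Let $\mathcal D$ be the set of configurations whose nodes can be divided into four classes, possibly empty, as follows:

- In the first class, all $x_k\cdot\mathbf e_3$ are equal and all $v_k\cdot\mathbf e_3$ are zero.
- In the second class, $x_k=v_k$.
- Within each of the other two classes, $\lambda_k$ is constant.

This set is closed, semialgebraic and permutation invariant. Once the common height and the two labels are fixed, each node has at most four degrees of freedom. So $\dim\mathcal D\le4n+5$.

The set $\mathcal Q=\mathcal P\cup(\mathcal D\times\mathcal D)$ therefore has dimension less than $M$. Choose the generic neurons of layers 1 and 2 as in Lemma A.6 for this $\mathcal Q$.

**Step 3: Excluding three simultaneous collisions.** Let $\Theta$ be the set of parameters of a layer-3 neuron for which $(a_0,b_0,a_1,b_1)$ lies in a small open ball about $(0,b,0,b)$ and $(a_2,b_2)$ is arbitrary. Choose the ball so that the gate and the left factor never vanish on $K$.

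A *star* consists of marked configurations $(Z,i,j_l)$ and $(Z^l,i^l,j^l)$ in $K$, for $l=1,2,3$, such that:

- the labels $\lambda_{j_1},\lambda_{j_2},\lambda_{j_3}$ in $Z$ are distinct;
- node $j^l$ of $Z^l$ has label $\lambda_{j_l}$;
- each $(Z,j_l;Z^l,j^l)$ has a singleton.

Fix a star. For $\vartheta\in\Theta$, let $F_l(\vartheta)$ be the difference between the neuron's outputs at $(Z,i,j_l)$ and $(Z^l,i^l,j^l)$.

*Claim. The set $\{F_1=F_2=F_3=0\}$ has codimension at least three in $\Theta$.*

The vectors $h_{j_1},h_{j_2},h_{j_3}$ are independent, so there are $d_1,d_2,d_3\in\mathbb R^9$ with $d_l\cdot h_{j_{l'}}=1_{l=l'}$. Start at any $\vartheta\in\Theta$. To the part of $a_2$ that reads the $54$ reserved coordinates, add $\sum_l\tau_l\otimes d_l$, where $\tau_1,\tau_2,\tau_3\in\mathbb R^6$. On this $18$-dimensional affine subspace of $\Theta$, the function $F_l$ depends only on $\tau_l$. It has the form
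$$F_l=\sum_{m=1}^{2n}\kappa_m\,\sigma(s_m+\tau_l\cdot g_m),\qquad\kappa_m\ne0,$$
where the $g_m$ are the vectors $g_{kj_l}$ of $Z$ and the vectors $g_{kj^l}$ of $Z^l$.

There is a singleton, so some $g_{m_0}$ differs from all the other $g_m$. It is not proportional to any of them, because all have first coordinate $1$. For each $m\ne m_0$, differentiate $F_l$ in a direction orthogonal to $g_m$ but not to $g_{m_0}$. What remains is a nonzero multiple of $\sigma^{(2n-1)}(s_{m_0}+\tau_l\cdot g_{m_0})$. This is not identically zero, since $\sigma$ is not a polynomial.

So $F_l$ is a nonzero analytic function of $\tau_l$, and its zero set in $\mathbb R^6$ has dimension at most $5$. The common zero set meets each of these parallel $18$-dimensional subspaces in dimension at most $15$. This proves the claim.

Rotate the four configurations of a star separately into $\mathcal S$. We have $\dim\mathcal S^4=24n-24<3M$, so Lemma A.5 applies with $\kappa=3$, for each of the finitely many choices of marks. For almost every choice of $M$ neurons in $\Theta$,
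$$\text{no star satisfies } c_3(i,j_l)=c_3^{\,l}(i^l,j^l)\text{ for all }l=1,2,3,\tag{5}$$
where $c_3^{\,l}$ is computed from $Z^l$. Choose the generic neurons of layer 3 to satisfy both (5) and Lemma A.6. This fixes $\theta$.

**Step 4: Applying the criterion.** Let $D=O(3)(K\cap\mathcal D)$, a compact invariant subset of $K$. Since $\mathcal D\times\mathcal D\subset\mathcal Q$, Lemma A.6 and (R) give $D^*=D$. It remains to show that $K\setminus K^*\subset D$.

Let $Z\in K$ and fix $i$. Suppose that $x_j\neq v_j$ and that $(Z,i,j)$ is not identified in $K$. It then shares its feature with an inequivalent $(Z',i',j')$ in $K$. By (4), $\lambda'_{j'}=\lambda_j$, and in particular $x'_{j'}\ne v'_{j'}$. By Lemma A.6, $(Z,Z')\notin\mathcal P$. Hence $(Z,j;Z',j')$ has a singleton. By (5), the nodes $j$ of this kind carry at most two distinct labels.

Now suppose that $Z\notin K^*$. For some $i$, the vectors $x_k-x_i$ and $v_k$ of the identified triples lie in a common plane through the origin. Rotate its normal to $\mathbf e_3$. The identified nodes form the first class in the definition of $\mathcal D$. Every other node has $x_j=v_j$ or carries one of two labels. So $Z\in D$.

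By Corollary A.4, $\theta$ is universal on $K$. The width used is $M+54=8n+65$. ∎

### A.6 Bounds on the Width

We use three facts about o-minimal expansions of the real field.

- Functions analytic near a closed ball, restricted to that ball, are definable in the o-minimal structure $\mathbb R_{\rm an}$.
- A definable family of nonempty sets has a definable choice function (van den Dries, 1998).
- For a uniformly bounded definable family of $N$-dimensional sets and any integer $r$, there is a constant $J$ such that each set is the union of the images of at most $J$ maps on $(0,1)^N$ of $C^r$ norm at most $J$ (Pila & Wilkie, 2006, Section 5).

**Proof of Theorem 6.1, part 1.**

**Step 1: The target.** Choose a small closed ball $U$ of $\mathcal S\cong\mathbb R^N$, contained in $K$, on which the $2n$ vectors $x_k,v_k$ are distinct and
$$v_1\cdot\mathbf e_1>0,\qquad v_2\cdot\mathbf e_2>0,\qquad x_1\cdot\mathbf e_3>0,\qquad\|v_1\|<\dots<\|v_n\|.$$
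All features are analytic near $U$. Only the identity of $G$ maps a point of $U$ into $U$, so $G\times U\to GU$ is a homeomorphism.

Let $q_m=2^{2^m}$, and let $(\omega_m)$ be a sequence of unit vectors in $\mathbb R^N$ with every unit vector as a limit point. Put
$$F(z)=\sum_{m\ge1}q_m^{-1/2}\cos(q_m\,\omega_m\cdot z).$$
On $U$, set $f_1=F\mathbf e_1$ and $f_k=0$ for $k>1$. Extend $f$ equivariantly to $GU$, extend it continuously to $\mathcal Z$ by Tietze's theorem, and average over $G$. The result is continuous, equivariant and unchanged on $U$.

Suppose that pooled maps converge to $f$ in $L^1(K)$. The norm of the error is $G$-invariant. By Gram–Schmidt applied to $v_1,v_2$, the map $O(3)\times\mathcal S\to\mathcal Z$ is a local diffeomorphism near $O(3)\times U$. So the convergence also holds in $L^1(U)$. Taking the first coordinate at node 1, we find that $F$ is an $L^1(U)$ limit of functions
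$$\sum_{k=1}^{2n}p_k(z)\,\psi_k(\gamma_{k,\theta}(z)).\tag{6}$$
Here the $p_k$ are fixed linear functions, and each $\gamma_{k,\theta}:U\to\mathbb R^\Delta$ is one of the features $c_T(1,\cdot)$. After a small perturbation, we may take the $\psi_k$ smooth. The maps $\gamma_{k,\theta}$ form a definable family if $\theta$ is fixed or if $\sigma$ is tame.

**Step 2: A differential equation.** Since $\Delta<N$, there is an $r$ with
$$2n\binom{r+\Delta}{\Delta}<\binom{r+N}{N}.$$
For each $(\theta,z)$, consider the linear system
$$\sum_{|\alpha|\le r}A_\alpha\,\partial^\alpha\big(p_k\gamma_{k,\theta}^{\,\beta}\big)(z)=0\qquad(k\le2n,\ \beta\in\mathbb N^\Delta,\ |\beta|\le r).$$
It has more unknowns than equations. Choose a solution $A^\theta(z)$ of norm one, definably in $(\theta,z)$. The operator $\mathcal L_\theta=\sum_\alpha A^\theta_\alpha\partial^\alpha$ annihilates (6) at every $z$. To see this, replace each $\psi_k$ by its Taylor polynomial of degree $r$ at $\gamma_{k,\theta}(z)$.

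Cover the graph of $A^\theta$ by at most $J$ maps $(\phi,\xi):(0,1)^N\to\operatorname{graph}A^\theta$ of $C^{r+2}$ norm at most $J$, with $J$ independent of $\theta$. The images of the maps $\phi$ cover $U$, so one of them has $\int|\det D\phi|\ge\operatorname{vol}(U)/J$. The determinant is uniformly bounded. Hence there is $\eta>0$, independent of $\theta$, such that $|\det D\phi|\ge\eta$ at some point at distance at least $\eta$ from the boundary of the cube.

By the inverse function theorem, $A^\theta=\xi\circ\phi^{-1}$ has uniformly bounded $C^{r+2}$ norm on some ball in $U$ whose radius does not depend on $\theta$.

Pass to a subsequence of the approximants for which these balls contain a common ball $B$. By Arzelà–Ascoli, we may also assume that $A^\theta\to A$ in $C^{r+1}(B)$. Then $\|A\|\equiv1$. Let $\mathcal L=\sum_\alpha A_\alpha\partial^\alpha$, with formal adjoint $\mathcal L^*$. Integrating by parts and taking the limit gives
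$$\int F\,\mathcal L^*\chi=0\qquad\text{for all }\chi\in C_c^\infty(B).\tag{7}$$

**Step 3: The contradiction.** Let $s$ be the largest order of a coefficient of $\mathcal L$ that is not identically zero on $B$. Choose a unit vector $\omega$ and $\chi\in C_c^\infty(B)$ with
$$I=\int\chi\sum_{|\alpha|=s}A_\alpha\,\omega^\alpha\ne0.$$
Take a subsequence with $\omega_m\to\omega$, and write
$$\mathcal L^*\big(\chi\,e^{-\mathrm iq_m\omega_m\cdot z}\big)=q_m^s\,e^{-\mathrm iq_m\omega_m\cdot z}\,H_m(z).$$
The $H_m$ have common compact support, are bounded in $C^1$, and satisfy $\int H_m\to\mathrm i^sI$. By (7), $\int F\,e^{-\mathrm iq_m\omega_m\cdot z}H_m=0$. We estimate this integral term by term.

- The $m$-th term of $F$ contributes $q_m^{-1/2}\big(\mathrm i^sI/2+o(1)\big)$.
- An earlier term $l<m$ produces frequencies of norm at least $q_m/2$. By one integration by parts, it contributes $O(q_l^{-1/2}q_m^{-1})$. These contributions sum to $O(q_m^{-1})$.
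- The later terms together contribute $O(q_{m+1}^{-1/2})=O(q_m^{-1})$.

The total is nonzero for large $m$, a contradiction. ∎

**Proof of Theorem 6.1, part 2.** Fix $Z\in K$ and apply Lemma A.6 with $M=\Delta$ to $\mathcal Q=\{Z\}\times\mathcal S$, which has dimension $6n-6<\Delta$. For almost every $\theta$, all triples $(Z,i,k)$ with $L_{ik}\ne\{0\}$ are identified in $K$.

The set of $(Z,\theta)$ where this fails is $\sigma$-compact. By Fubini's theorem and (R), almost every $\theta$ therefore satisfies $\rho(K\setminus K^*)=0$.

Fix such a $\theta$. A continuous linear functional on $L^1(\rho)$ is integration against a measure $m$ with bounded density with respect to $\rho$, so $m$ is concentrated on $K^*$. If $m$ annihilates all pooled maps, then by Lemma A.3 it annihilates every continuous equivariant $f$. The Hahn–Banach theorem completes the proof. ∎
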